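# ACCELERATION WITHOUT MOMENTUM OR RANDOM STEPS: THE TWO-STAGE FEASIBLE DIRECTION ALGORITHM ON STIFF PROBLEMS WITH ONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Herskovits' two-stage feasible direction algorithm is built on steepest descent, whose cost grows like the condition number $\kappa$. We prove that its second stage can change this order, although the algorithm is deterministic and uses no past gradients. We treat one constraint and starting points that tend to a nondegenerate solution. The results hold with probability tending to one over the start as $\kappa\to\infty$.

For a linear objective and a start close to the boundary, the second stage multiplies the exact steepest descent step by a fixed factor $\theta$. Suppose that $\theta<1$ and that only one eigenvalue of the reduced Hessian, of any multiplicity, is large. Then $N$ iterations multiply the error by
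$$\exp\left[-\left(2-2\sqrt{1-\theta}+o(1)\right)N/\sqrt\kappa\,\right],\qquad \sqrt\kappa\ll N\le\kappa^{0.55}.$$
The same law holds for under-relaxed steepest descent on quadratics with these spectra.

For a convex objective, a linear constraint and two clusters of eigenvalues, any fixed error reduction takes $O(\log\kappa)$ iterations. This needs a start with enough slack and parameters matched to the upper cluster.

## 1. INTRODUCTION AND PRELIMINARIES

Consider the problem
$$\min_x f(x)\quad\text{subject to}\quad g(x)\le0,\tag{1.1}$$
where $f$ and $g$ are real $C^2$ functions on $\mathbb R^n$. Near a nondegenerate solution, the speed of a first order method depends on the condition number $\kappa$ of the Hessian of the Lagrangian on the tangent space. Steepest descent with exact search falls into the zigzag described by Akaike [1], and may need of the order of $\kappa$ iterations to halve the error. Luenberger [13] obtained the same canonical rate for gradient projection.

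Herskovits [10] computes a direction of projected gradient type and then tilts it into the feasible region. His report remarks that a constrained method cannot, in general, have better final convergence than the unconstrained technique it contains. Its experiments were nevertheless competitive with quasi-Newton codes.

Gradient methods can be accelerated by their step lengths alone. Chebyshev steps [17] and random arcsine steps [11, 2] give the order $\sqrt\kappa$ on quadratics, using bounds on the spectrum. Other methods reuse earlier step lengths [8] or insert short steps between exact ones [7].

The simplest device is to multiply the exact step by a fixed $\theta<1$. Its good behaviour was reported by Stein in 1952 [16], and relaxed steps are studied further in [14, 15, 5, 3]. The iteration is observed to be chaotic. On quadratics, Polyak's step is equivalent to $\theta=1/2$. He et al. [9] show that Polyak's step has an unaccelerated worst case, on an unstable orbit. We know of no earlier proof that a fixed factor improves the order in $\kappa$ from typical starts.

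We give such a proof, with the exact constant, for quadratics with one large eigenvalue (Theorem 3.1). For a linear objective, Herskovits' tilt produces precisely this relaxation. For a linear constraint it produces a different mechanism, which handles a whole cluster of large eigenvalues (Theorem 4.1). Both theorems concern long finite runs from a random start. They do not determine the rate as $k\to\infty$ on a fixed problem.

The first proof uses the classical invariance of Cauchy laws under Boole maps [12] and Dolgopyat's technique of following measures on curves [6, 4]. The difficulty here is that all the progress is made in a shrinking region where the map folds and is not expanding.

Section 2 states the algorithm and its local form. Section 3 proves the square root law. Section 4 treats a linear constraint and an equality constraint, and Section 5 compares the rates.

### NOTATIONS

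The numbers $K\ge1$ and $\theta$ are fixed, and $\kappa\to\infty$. The letters $c,C$ denote positive constants independent of $\kappa$. We write $o_P(1)$ for a quantity tending to zero in probability. A quantity is *negligible* if it is $O(\kappa^{-l})$ for every $l$.

### DEFINITIONS

**Definition 1.1:** For a positive definite matrix $Q$, *relaxed descent* is the iteration
$$y^{k+1}=y^k-t_kG^k,\qquad G^k=Qy^k,\qquad t_k=\theta\,\frac{|G^k|^2}{(G^k)^TQG^k}.\tag{1.2}$$
It is unchanged when $Q$ is multiplied by a positive number.

**Definition 1.2:** $Q$ is *spiked* if its extreme eigenvalues are $1$ and $\kappa$, and all eigenvalues different from $\kappa$ are at most $K$. The order and the multiplicities are arbitrary and may depend on $\kappa$. We call $S$ the restriction of $Q$ to the orthogonal complement of the eigenspace of $\kappa$.

**Definition 1.3:** A start $y^0$ is *typical* if $Qy^0$ is a nonzero multiple of $\xi^0+VUe$, where:

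- $e$ is a unit eigenvector for $\kappa$;
- $\xi^0$ is a unit vector in the domain of $S$, whose component in the eigenspace of $1$ has norm at least $c$;
- $1\le V\le\kappa$, and $U$ is a real random variable with a fixed density.

Only $U$ is random. In a fixed dimension, conditioning on $\xi^0$ and $e$ shows that our conclusions cover a standard Gaussian gradient ($V=1$) and a standard Gaussian point ($V\asymp\kappa$).

## 2. STATEMENT OF THE ALGORITHM

Let $r,\rho>0$ and $\alpha,\gamma_0\in(0,1)$. For problem (1.1), the algorithm of [10] repeats the following steps from a strictly feasible point.

**Step 1:** Solve for $d_0$ and $\lambda_0$, and stop if $d_0=0$:
$$d_0=-(\nabla f+\lambda_0\nabla g),\qquad d_0^T\nabla g=-r\lambda_0g.$$

**Step 2:** Reduce $\rho$ if $\rho\lambda_0>1-\alpha$. Solve for $d$ and $\lambda$:
$$d=-(\nabla f+\lambda\nabla g),\qquad d^T\nabla g=-r\lambda g-\rho|d_0|^2.$$

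**Step 3:** Put $\gamma=\gamma_0$ if $\lambda\ge0$, and $\gamma=1$ otherwise. Move to a minimizer of $f(x+td)$ over the largest interval starting at $t=0$ on which $g(x+td)\le\gamma g(x)$.

Let $x^*$ be a Kuhn-Tucker point with multiplier $\lambda^*>0$ and $\nabla g(x^*)\ne0$. Let $Q$ be the restriction of $\nabla^2f(x^*)+\lambda^*\nabla^2g(x^*)$ to the tangent space, and suppose it positive definite. Put
$$a=\rho\lambda^*,\qquad p=r\lambda^*.$$
We assume $a<1-\alpha$, so that $\rho$ is not changed near $x^*$.

Take starting points $x^0$ depending on $R\to0$, such that
$$(x^0-x^*)/R\to y^0\ne0,\qquad -\lambda^*g(x^0)/R^2\to z^0.$$
The *local reduction factor* of $N$ iterations is
$$\Gamma_N=\lim_{R\to0}\frac{|x^N-x^*|}{|x^0-x^*|}.$$
We consider two cases:

- **(A)** $f$ is linear and $z^0=0$;
- **(B)** $f$ is convex, $g$ is affine and $z^0>0$.

**Lemma 2.1.** *In both cases $(x^k-x^*)/R$ has a limit $y^k$, so that $\Gamma_N=|y^N|/|y^0|$. In case (A), $y^k$ follows (1.2) with $\theta=2a$. In case (B), with $G=Qy$ and $W^0=pz^0/a$, it follows*
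$$y^+=y-tG,\qquad W^+=W+pt(|G|^2-W),$$
$$t=\min\left\{\frac{(1-a)|G|^2+aW}{G^TQG},\ \frac{(1-\gamma_0)W}{p\,(W-|G|^2)_+}\right\},\tag{2.1}$$
*where a zero denominator gives $+\infty$. The quantity $\frac12y^TQy+aW/p$ is then nonincreasing.*

*Proof.* Suppose that the current iterate has scaled limits $y$ and $z$. Steps 1 and 2 give $\lambda_0,\lambda\to\lambda^*$ and $d_0/R,\ d/R\to-G$, as well as
$$\nabla f^Td=-(1-\rho\lambda_0)|d_0|^2+r\lambda_0^2g.$$
By Taylor's formula, in $C^1$ on bounded intervals of $t$,
$$-\lambda^*g(x+td)/R^2\to z+t(a|G|^2-pz)-\tfrac12t^2\lambda^*G^T\nabla^2g(x^*)G,\tag{2.2}$$
$$[f(x+td)-f(x)]/R^2\to-t\left[(1-a)|G|^2+pz\right]+\tfrac12t^2G^T\nabla^2f(x^*)G.\tag{2.3}$$

In case (A), $f$ decreases along the ray, so the search ends where $g=\gamma_0g(x)$. The step tends to the positive zero of (2.2), which is $2a|G|^2/G^TQG$. The new limit of $z$ is $0$. For $\theta\ne1$ the new gradient is nonzero, since its product with $G$ is $(1-\theta)|G|^2$. If it vanishes for $\theta=1$, monotonicity of $f$ makes all later limits zero.

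In case (B), the step tends to the smaller of the minimizer of (2.3) and the time at which (2.2) reaches $\gamma_0z$. This is (2.1). Finally, $\frac12y^TQy+z$ is the limit of $(f(x)-f(x^*))/R^2$, which is nonincreasing along the iterations. ∎

Some remarks explain what follows.

- In case (A), the choice $\alpha\ge1/2$ forces $\theta<1$.
- For a spiked matrix and $\theta<1$, the angle of the gradient follows, most of the time, an expanding map that preserves the uniform law. About once in $\sqrt\kappa$ iterations the stiff component nearly vanishes. The step is then of order $1$ instead of $1/\kappa$.
- Some starts must be excluded. If $G$ lies in a plane of extreme eigenvectors and has Rayleigh quotient $\theta(\kappa+1)/2$, every step equals $2/(\kappa+1)$.
- In case (B), a long step moves the point away from the constraint. Step 3 makes it return by short steps, and these damp the stiff components.

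## 3. RATE OF CONVERGENCE

Let $Q$ be spiked, $0<\theta<1$ and $\bar\theta=1-\theta$. Let $N=N(\kappa)$ satisfy
$$N/\sqrt\kappa\to\infty,\qquad N\le\kappa^{0.55}.\tag{3.1}$$
The proof has four parts:

i) Outside a small set $H$, the iteration stretches curves and equidistributes their angles.

ii) Almost all first visits to $H$ are made by curves that cross it completely.

iii) After such a visit, almost all of the image can be cut into curves of the original kind.

iv) Sums along the orbit may therefore be replaced by integrals, which can be computed.

We use the scales
$$\varepsilon=\kappa^{-1/2},\quad h=\varepsilon^{0.66},\quad\delta=\varepsilon^2/h^3=\varepsilon^{0.02},\quad\sigma=\varepsilon^{0.105},\quad\omega=\varepsilon^{0.215},\quad L=\lceil\log^2\kappa\rceil.$$
No constant in this section depends on the dimension.

Write $G=|G'|(\xi+ve)$, where $G'$ is the component in the domain of $S$. Put
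$$v=\tan\phi=\varepsilon w,\qquad \mu=\xi^TS\xi\in[1,K].$$
Iteration (1.2) becomes a map $F(\phi,\xi)=(\phi^+,\xi^+)$, with angles taken modulo $\pi$:
$$t=\theta\frac{1+v^2}{\mu+w^2},\qquad\xi^+=\frac{\xi-tS\xi}{|\xi-tS\xi|},\qquad v^+=\frac{(1-\kappa t)v}{|\xi-tS\xi|}.\tag{3.2}$$
Here $|\xi-tS\xi|\ge1-t\mu\ge\bar\theta$. Let $H=[-h,h]+\pi\mathbb Z$. Let $b(\phi)$ be a continuous argument of the vector $(\sin\phi\cos\phi,\ \sin^2\phi-\theta)$, so that $\tan b=\bar\theta v-\theta/v$.

**Lemma 3.1.** *Modulo $\pi$, $b$ is a smooth expanding map of degree two that preserves Lebesgue measure. It sends $\frac\pi2\mathbb Z$ into $\frac\pi2+\pi\mathbb Z$. There is a map*
$$\hat F(\phi,\xi)=\big(b(\phi)+A(\phi,\xi),\ \xi+B(\phi,\xi)\big)$$
*equal to $F$ for $\phi\notin H$, with $A=0$ on $\frac\pi2\mathbb Z$, such that for $i+l\le2$*
$$|\partial_\phi^i\partial_\xi^lA|\le C\delta h^{2-i},\qquad|\partial_\xi^lA|\le C\delta h^2|\cos\phi|,\qquad|\partial_\phi^i\partial_\xi^lB|\le C\delta h^{1-i}.\tag{3.3}$$

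*Proof.* We have
$$b'=\frac{\bar\theta v^2+\theta}{\bar\theta^2v^2+\theta^2}\ge\frac1{\max(\theta,\bar\theta)}>1.$$
The two preimages of a point satisfy $v_1v_2=-\theta/\bar\theta$. Substitution shows that their values of $1/b'$ add up to $1$, which proves invariance.

Put $\Sigma=S/(\kappa\sin^2\phi)$ and $\tau=\theta/(1+\xi^T\Sigma\xi\cos^2\phi)$. Then $tS=\tau\Sigma$, and $\phi^+$ is the argument of
$$\big(|\xi-\tau\Sigma\xi|\sin\phi\cos\phi,\ \sin^2\phi-\tau\big).$$
Define $\hat F$ by multiplying $\Sigma$ by a smooth $\pi$-periodic cutoff. The cutoff is $0$ on $[-h/2,h/2]$ and $1$ outside $H$, with derivatives $O(h^{-i})$. The $i$-th derivative of the resulting matrix is $O(\varepsilon^2|\sin\phi|^{-2-i})$, and it vanishes where $|\sin\phi|<h/3$.

For small $\Sigma$, both $A$ and $B$ are smooth functions of $(\phi,\xi,\Sigma)$ that vanish at $\Sigma=0$. Moreover $A$ vanishes when $\sin\phi\cos\phi=0$, and so contains this factor. The chain rule gives (3.3). ∎

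Fix $\Lambda$ with $1<\Lambda<\min b'$. Then $\Lambda^{-L}$ is negligible. A $C^2$ curve $s\in[0,1]\mapsto(\phi,\xi)$ is called *admissible* if
$$\max(\kappa^{-2},\omega|\cos\phi|)\le|\phi'|\le1,\qquad|\phi''|\le|\phi'|,\qquad|\xi'|,\ |\xi''|\le1.$$
In Lemmas 3.2 to 3.5, $(\phi_j,\xi_j)$ is the image of such a curve under $\hat F^j$, with $\phi_j$ real valued. We put $a_j=|\phi_j'|$, and probability means Lebesgue measure in $s$.

**Lemma 3.2.** *For large $\kappa$ and all $j\ge0$,*
$$\phi_{j+1}'=(b'(\phi_j)+O(\delta))\phi_j',\qquad a_{j+1}\ge\Lambda a_j,\qquad a_j\ge c\omega|\cos\phi_j|,\tag{3.4}$$
$$|\xi_j'|\le2+C\delta a_j,\qquad|\xi_j''|\le2+a_j^2/h,\qquad|\phi_j''|\le C_0a_j(1+a_j).\tag{3.5}$$

*Proof.* Assume, up to time $j$, the last two bounds of (3.5), together with $|\xi_j'|\le2+a_j$ and $a_j\ge h|\cos\phi_j|$. Differentiating $\hat F$ and using (3.3) gives the first two statements of (3.4), and
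$$|\xi_{j+1}'|\le|\xi_j'|+C\delta(1+a_j),\qquad|\xi_{j+1}''|\le|\xi_j''|+CC_0\delta(1+a_j^2/h),$$
$$\phi_{j+1}''=(b'(\phi_j)+O(\delta))\phi_j''+O(a_j^2+\delta a_j).$$
Hence $|\phi_j''|/a_j$ increases by at most $CC_0\delta(1+a_j)+Ca_j$. The constants $C$ do not depend on $C_0\ge1$.

Now $a_i$ grows geometrically and exceeds $1$ for $i\ge L$. Thus
$$\sum_{i\le j}a_i\le Ca_{j+1},\qquad\sum_{i\le j}(1+a_i)\le L+Ca_{j+1},\qquad\sum_{i\le j}(1+a_i^2/h)\le L+Ca_{j+1}^2/h.$$
Since $\delta L\to0$, summation gives (3.5) at time $j+1$, if $C_0$ and then $\kappa$ are large.

For the remaining bound, fix $s$ and let $\bar\phi\in\frac\pi2+\pi\mathbb Z$ be nearest to $\phi_0$. Put $\zeta_i=|\phi_i-b^i(\bar\phi)|\ge|\cos\phi_i|$. As $A$ vanishes at $b^i(\bar\phi)$, we have $\zeta_{i+1}=(b'+O(\delta))\zeta_i$, with $b'$ taken within $\zeta_i$ of $\phi_i$. So $\zeta_i$ grows geometrically, and $\log(a_i/\zeta_i)$ changes by $O(\zeta_i+\delta)$ at each step. These changes have a bounded sum while $\zeta_i\le1$ and $i\le L$. Afterwards $a_i$ only increases. Therefore $a_{j+1}\ge c\omega\min(1,\zeta_{j+1})$, which closes the induction. ∎

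By (3.5), $a_j$ varies by a bounded factor on any interval where $\phi_j$ varies by at most $\pi$. We call this property *bounded distortion*. Conditionally on an interval $I$, it shows that
$$\phi_j\bmod\pi\ \text{ has density at most }\ C/\min(1,|\phi_j(I)|).\tag{3.6}$$

Fix a Lipschitz function $\psi(w,\mu)$ with $|\psi|+|\nabla\psi|\le C/(1+w^2)$. Put
$$\bar\psi(\mu)=\frac1\pi\int_{\mathbb R}\psi(w,\mu)\,dw,\qquad\Psi(\phi,\xi)=\psi(w,\mu)-\varepsilon\bar\psi(\mu),\qquad\Psi_j=\Psi(\phi_j,\xi_j).$$
The integral of $\sup_\xi|\Psi|$ over a period is $O(\varepsilon)$, and $\Psi=O(\varepsilon)$ where $|\cos\phi|\le1/2$. If $\phi_j$ meets the set $|\cos\phi|\ge1/2$, its range has length at least $c\omega$, by (3.4). Hence
$$\mathbb P(\phi_j\in H)\le Ch/\omega,\qquad\mathbb E|\Psi_j|\le C\varepsilon/\omega,\tag{3.7}$$
and $\omega$ may be replaced by $1$ when $j\ge L$.

A *turn* of time $j$ is an interval on which $\phi_j$ runs between two consecutive points of $\frac\pi2+\pi\mathbb Z$. By Lemma 3.1, it is a union of turns of every later time.

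**Lemma 3.3.** *Uniformly over turns $T$ of times $i\ge L$,*
$$\mathbb E[\Psi_{i+L}\mid T]=o(\varepsilon),\qquad\mathbb E[\,|\Psi_{i+L}|\mid T]=O(\varepsilon).$$

*Proof.* The second statement follows from (3.6).

Let $\mathcal L$ transport densities on $[-\frac\pi2,\frac\pi2]$ by $b$. Since $\mathcal L1=1$, the value $\mathcal L^l\varrho(\phi)$ is a weighted average of $\varrho$ over the $2^l$ preimages of $\phi$. The inverse branches contract by $\Lambda^{-l}$, and the logarithms of the weights have derivatives bounded independently of $l$. So Lipschitz norms stay bounded under iteration, and
$$\operatorname{osc}\mathcal L^l\varrho\le(1-c)\operatorname{osc}\varrho+\pi\Lambda^{-l}\operatorname{Lip}\varrho.$$
Iterating this inequality shows that $\mathcal L^l\varrho\to1/\pi$, uniformly over probability densities of bounded Lipschitz norm.

Fix $l$ and divide $T$ into turns of time $i+L-l$. On each of them, by (3.5), the angle has a density of bounded Lipschitz norm, and $\xi$ is constant up to $O(\delta)$. By (3.3) and (3.4), the next $l$ steps act on the angle as $b^l$, up to $o(1)$ in $C^1$, and move $\xi$ by $o(1)$. Let $\kappa\to\infty$ and then $l\to\infty$. On each of these turns, $\phi_{i+L}\bmod\pi$ has density $1/\pi+o(1)$, and $\mu$ is constant up to $o(1)$. Since $d\phi=\varepsilon\,dw/(1+\varepsilon^2w^2)$, the first statement follows. ∎

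Let $\nu(s)$ be the first $j$ with $\phi_j\in H$. The orbits of $F$ and $\hat F$ agree up to time $\nu$ inclusive. A *crossing* of time $j\le N$ is a component of $\{s:\phi_j\in H\}$. It is called:

- *complete* if it contains no endpoint of $[0,1]$;
- *essential* if it is contained in no earlier crossing;
- *regular* if it is complete, $j\ge L$, and it meets no earlier crossing.

A point with $\nu\le N$ lies in an essential crossing of time $\nu$.

**Lemma 3.4.** *The essential crossings that are not regular have total length $O(Lh/\omega)$. In particular, all essential crossings have total length at most $2$.*

*Proof.* Let $Y$ be a complete crossing of time $i$. It contains a point with $\phi_i\in\pi\mathbb Z$, so
$$\phi_j(Y)\ \text{ meets }\ \tfrac\pi2+\pi\mathbb Z\quad\text{for all }j>i.\tag{3.8}$$
Let a crossing $X$ of time $j>i$ meet $Y$ at $s$. Bounded distortion gives $|X|\le Ch/a_j(s)$ and $|Y|\ge ch/a_i(s)$. By (3.8), $\phi_j(Y)$ has length at least $1$, so also $|Y|\ge c/a_j(s)$. Consequently
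$$|X|\le C\min(h,\Lambda^{i-j})\,|Y|.$$
The later crossings containing an endpoint of $Y$ thus have total length at most $CLh|Y|$.

Call $\mathcal I$ the total length to be estimated. Times $j<L$ contribute $O(Lh/\omega)$, by (3.7). At a time $j\ge L$, at most $4j+2$ crossings are incomplete or contain an endpoint of an earlier incomplete crossing. Each has length at most $2h\kappa^2\Lambda^{-j}$, so their total is negligible.

For any other crossing counted in $\mathcal I$, take an earliest crossing $Y$ that it meets. Then $Y$ is complete and essential, and the given crossing contains an endpoint of $Y$. Regular crossings are disjoint, so
$$\mathcal I\le CLh/\omega+CLh(1+\mathcal I).$$
As $\mathcal I$ is finite and $Lh\to0$, the lemma follows. ∎

**Lemma 3.5.** *After removing a fraction $O(\sigma\varepsilon/h)$ of a regular crossing of time $j$, the rest can be divided into intervals on which $F(\phi_j,\xi_j)$, affinely reparametrized, is admissible.*

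*Proof.* On each half of the crossing use the coordinate $q=\log|w|$. Let $\xi_*$ and $\mu_*$ be the values at $w=0$. By (3.5), the first two derivatives of $\xi$ with respect to the angle are $O(1)$ and $O(1/h)$. Therefore $\xi-\xi_*$ and $v^2$ are $O(h)$ in $C^2$, as functions of $q$.

By (3.2),
$$\xi^+=\frac P{|P|},\qquad\varepsilon|v^+|=\frac{|w|(\theta-\bar\theta v^2-\varepsilon^2\mu)}{|P|},\qquad P=(\mu+w^2)\xi-\theta(1+v^2)S\xi.$$
Put $P_*=(\mu_*+w^2)\xi_*-\theta S\xi_*$. Then $(P-P_*)/(1+w^2)$ is $O(h)$ in $C^2$, and
$$|P_*|^2=w^4+2\bar\theta\mu_*w^2+w_*^4,\qquad w_*^2=|\mu_*\xi_*-\theta S\xi_*|\in[\bar\theta,2K].$$
It follows that $\xi^+$ and $u=\log|v^+|$ have bounded first and second derivatives in $q$, and that
$$\frac{du}{dq}=\frac{w_*^4-w^4}{|P_*|^2}+O(h).$$

Remove the points with $|w|<\sigma$ or $|q-\log w_*|<\sigma$. By bounded distortion, they form a fraction $O(\sigma\varepsilon/h)$. On the rest, since $h=o(\sigma)$,
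$$|du/dq|\ge c\sigma,\qquad1\le|v^+|\le C/\varepsilon.$$

Divide the rest into intervals of $q$-length between $c_1\sigma$ and $2c_1\sigma$, where $c_1$ is a small constant, and rescale $s$ on each. By (3.5), $|q''|\le Cq'^2$, so $|q'|\asymp c_1\sigma$. Hence
$$cc_1\sigma^2\le|u'|\le C\sigma,\qquad|u''/u'|\le Cc_1\le\tfrac12.$$
Finally $(\phi^+)'=u'\sin\phi^+\cos\phi^+$, and $\omega=o(\sigma^2)$. All the conditions of admissibility follow. ∎

We now return to the true iteration. From here on, $w_n$ and $\mu_n$ refer to the orbit of $F$.

**Lemma 3.6.** *From a typical start, uniformly in $m\le N$,*
$$\frac1{N\varepsilon}\sum_{n<m}\big[\psi(w_n,\mu_n)-\varepsilon\bar\psi(\mu_n)\big]\to0\quad\text{in probability}.$$

*Proof.* Approximate the density of $U$ in $L^1$ by step functions. We may then take $U$ uniform on an interval whose length is at most half its distance from $0$. The starting curve is admissible.

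*A tree of curves.* A node $(J,k)$ is an interval of starts whose image under $F^k$ is admissible. The root is the whole interval, with $k=0$. Apply Lemma 3.5 to each regular crossing of the node whose time satisfies $k+j<N$. The resulting intervals, with time $k+j+1$, are its children. A point of $J$ is said to be *in this node* at the times $k,\dots,k+\nu$.

By (3.7), each node has $\mathbb P(\nu>c/h)\ge1/2$, for a small $c$. A given point has $\nu>c/h$ in at most $1+Nh/c$ nodes, since it is in only one node at a time. Integration gives
$$\sum_{\text{nodes}}|J|\le CNh.\tag{3.9}$$
By Lemmas 3.4 and 3.5, the points that leave the tree before time $N$ have measure at most
$$CNh\,(Lh/\omega+\sigma\varepsilon/h)=O(L\varepsilon^{0.005})\to0.$$

Let $\Delta_n$ be the value of $\Psi$ at time $n$ if the point is then in a node with $n\ge k+3L$. Otherwise let $\Delta_n=0$. By (3.7) and (3.9), the terms omitted at the beginnings of nodes have expected absolute sum $O(NhL\varepsilon/\omega)=o(N\varepsilon)$. It remains to prove that
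$$Z_m=\frac1{N\varepsilon}\sum_{n<m}\Delta_n\to0.$$

*Replacement by turns.* Work conditionally on one node, and let $3L\le j<N-k$. Let $\mathcal T_j$ be the union of the turns of time $j-L$ contained in $\{\nu\ge j-2L\}$. We claim that
$$\sum_j\mathbb E\Big[|\Psi_j|\,\big|1_{\nu\ge j}-1_{\mathcal T_j}\big|\Big]\le CL\varepsilon.\tag{3.10}$$
The two indicators can differ in two ways.

First, $j-2L\le\nu<j$. The point then lies in an essential crossing $Y$ of time $i\in[j-2L,j)$. If $Y$ is complete, (3.6) and (3.8) give $\mathbb E[\,|\Psi_j|\mid Y]\le C\varepsilon$. Each $Y$ occurs for at most $2L$ values of $j$, so Lemma 3.4 bounds the sum by $CL\varepsilon$. Incomplete crossings have negligible length, since $i\ge L$.

Second, the point lies in one of the two partial turns at the ends, or in a turn containing an endpoint of an essential crossing $Y$ of time $i<j-2L$. For complete $Y$, this turn has length at most $C\Lambda^{-L}|Y|/h$. The other intervals are $O(N)$ in number and have negligible lengths. So this case contributes a negligible amount, and (3.10) holds.

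By (3.9), the total of (3.10) over the tree is $o(N\varepsilon)$. Also
$$\sum_{\text{nodes}}|J|\sum_j\mathbb P(\mathcal T_j)\le N+CNhL\le2N.$$

*The past is almost constant on a turn.* Let $T\subset\mathcal T_j$ be one of these turns, and put $n=k+j$. Before time $n-2L$, all points of $T$ are in the same nodes at the same times. At those times, the oscillations of $\phi$ and $\xi$ on $T$ are negligible. In the current node this follows from (3.4) and (3.5). In an ancestor it follows from (3.5) and bounded distortion, since $T$ is a negligible fraction of one of its crossings.

As $\Psi$ has Lipschitz constant $O(1/\varepsilon)$, the oscillation of $Z_{n-2L}$ on $T$ is negligible.

*Conclusion.* Put $\Phi(z)=\sqrt{1+z^2}-1$, so that $|\Phi'|,|\Phi''|\le1$. Lemma 3.3 and the preceding estimates give
$$\sum_{n<N}\mathbb E|\Delta_n|\le CN\varepsilon,\qquad\sum_{3L\le n<N}\big|\mathbb E[\Phi'(Z_{n-2L})\Delta_n]\big|=o(N\varepsilon).$$
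If $\Delta_n\ne0$, the previous $2L$ angles lie outside $H$, where $|\Psi|\le C\varepsilon^2/h^2=o(1/L)$. Taylor's formula therefore yields
$$\Phi(Z_{n+1})-\Phi(Z_n)=\frac{\Phi'(Z_{n-2L})\Delta_n}{N\varepsilon}+O\!\left(\frac{|\Delta_n|}{(N\varepsilon)^2}\right).$$
Summing, we get $\mathbb E\Phi(Z_m)\le o(1)+C/(N\varepsilon)\to0$. ∎

**Theorem 3.1.** *Fix $K$ and $0<\theta<1$. Let $Q$ be spiked, let the start be typical, and let $N$ satisfy (3.1). Then relaxed descent satisfies*
$$\frac{\sqrt\kappa}{N}\log\frac{|y^N|}{|y^0|}\longrightarrow-2\left(1-\sqrt{1-\theta}\right)\quad\text{in probability}.\tag{3.11}$$
*For the two-stage algorithm in case (A), with such $Q$ and $y^0$ and with $a<\min(\frac12,1-\alpha)$, it follows that*
$$\Gamma_N=\exp\left[-\left(2-2\sqrt{1-2a}+o_P(1)\right)N/\sqrt\kappa\,\right].$$

*Proof.* By (3.2), $t=\theta/(\mu+w^2)+O(\varepsilon^2)$. For $\ell,\mu\in[1,K]$, direct integration gives
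$$D(\ell,\mu):=-\frac1\pi\int_{\mathbb R}\log\left|1-\frac{\theta\ell}{\mu+w^2}\right|dw=2\left(\sqrt\mu-\sqrt{(\mu-\theta\ell)_+}\right).$$
We claim that, uniformly in $m\le N$ and simultaneously for all $\ell\in[1,K]$,
$$\sum_{n<m}\log|1-t_n\ell|\le-\varepsilon\sum_{n<m}D(\ell,\mu_n)+N\varepsilon\,o_P(1),\tag{3.12}$$
with equality for $\ell=1$.

For $\ell=1$, apply Lemma 3.6 to $\psi=\log(1-\theta/(\mu+w^2))$. For the inequality, fix $\beta>0$ and a finite $\beta$-net of $[1,K]$. For each $\ell'$ in the net, apply Lemma 3.6 to
$$\psi=\log\frac{|\mu+w^2-\theta\ell'|+\beta}{\mu+w^2}.$$
If $|\ell-\ell'|\le\beta$, then $\log|1-t\ell|\le\psi+O(\varepsilon^2)$. As $\beta\to0$, $\bar\psi$ decreases to $-D(\ell',\mu)$, uniformly on $[1,K]^2$ by Dini's theorem. This proves (3.12).

The function $D$ is nondecreasing in $\ell$. Since $\mu-\theta>0$, we also have $D(\ell,\mu)-D(1,\mu)\ge c(\beta)>0$ for $\ell\ge1+\beta$. The component of $\xi^0$ for the eigenvalue $1$ is bounded below. So at any time $m\ge\beta N$, (3.12) shows that the eigenvalues $\ell\ge1+\beta$ carry a fraction $o_P(1)$ of $|G'|^2$. Thus $\mu_m\le1+\beta+o_P(1)$.

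Since $\beta$ is arbitrary and $\mu_n\le K$, we obtain $N^{-1}\sum_{n<N}\mathbb E(\mu_n-1)\to0$. Using (3.12) again, with $m=N$,
$$\log\frac{|(G^N)'|}{|(G^0)'|}=-N\varepsilon\,\big(D(1,1)+o_P(1)\big).$$

It remains to compare $|y|$ with $|G'|$. If $|v|\ge1$, then $\theta\le\kappa t\le2\theta$, and (3.2) gives $|v^+|\le|v|$ for large $\kappa$. If $|v|\le1$, it gives $|v^+|\le C\sqrt\kappa$. Hence $|v|\le C\kappa(1+|U|)$ at all times, and
$$|G'|/K\le|y|\le C(1+|U|)|G'|.$$
This proves (3.11). Lemma 2.1 gives the statement on $\Gamma_N$. ∎

The effect disappears exactly at $\theta=1$.

**Proposition 3.1.** *Fix $1\le\theta<2$. Let $Q$ be spiked and the start typical with $V=1$. If $N=o(\kappa)$, then $|y^N|/|y^0|\to1$ in probability.*

*Proof.* While $|v|$ stays in a compact subset of $(0,\infty)$, (3.2) gives
$$t=O(1/\kappa),\qquad|v^+|=(\theta-1)|v|+\theta/|v|+O(1/\kappa).$$
For $\theta=1$, the quantity $\big|\log|v|\big|$ changes by $O(1/\kappa)$ per step. For $1<\theta<2$, the limiting map sends $[c,C]$ into its interior, if $c$ is small and then $C$ large.

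So for each $U\ne0$, $|v|$ stays in a compact subset of $(0,\infty)$ for $N$ steps, and $\sum t_k\to0$. The components of $y$ in the domain of $S$ are multiplied by $1-o(1)$. The remaining component has relative size $O(1/\kappa)$. ∎

## 4. LINEAR AND EQUALITY CONSTRAINTS

In case (B) the large eigenvalues need not coincide. Fix positive definite matrices $S$ and $M$, and let $K$ now be the condition number of $S$. Fix $p_0>0$ and $\gamma_0$ such that
$$\|I-(1-\gamma_0)M/p_0\|\le\gamma_0.\tag{4.1}$$
This holds if $p_0$ is at most the least eigenvalue of $M$ and $1-\gamma_0\le p_0/\|M\|$.

**Theorem 4.1.** *Consider case (B), with $a<1-\alpha$ fixed, $Q=\operatorname{diag}(S,\kappa M)$, $p=\kappa p_0$ and $z^0=\kappa^2$. Assume (4.1), and let $y^0$ be random with a fixed density. Then, for each fixed integer $m\ge1$,*
$$\Gamma_N^2\le K\left(1-\frac{1-a^2}{K}\right)^m+o_P(1),\qquad N=\left\lceil\frac{(m+4)\log\kappa}{\log(1/\gamma_0)}\right\rceil.$$

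*Proof.* It suffices to consider sequences along which $\log\kappa$ converges modulo $\log\gamma_0$. Write $y=(y',y'')$ and $G=(G',G'')$ according to the blocks, and put $\eta=W/|G|^2$ in (2.1). We show that runs of short steps alternate with single long steps.

*Short steps.* Suppose that
$$y'\to\bar y\ne0,\qquad c\kappa\le W\le C\kappa^3,\qquad|G''|=O(W/\kappa^2),\tag{4.2}$$
as is true at the start. Suppose also that $W/|S\bar y|^2$ converges, up to integer powers of $\gamma_0$, to a number $\bar\eta$ in the open interval $(\gamma_0,1)$.

The following estimates hold by induction as long as $\eta>1$. The first term of the minimum in (2.1) is at least $cW/(1+\kappa|G''|^2)\ge c$. The number $\eta$ stays away from $1$, so the second term is chosen:
$$t=\frac{1-\gamma_0}{\kappa p_0}\big(1+O(1/\eta)\big),\qquad W^+=\gamma_0W.$$
By (4.1), $|G''|/W$ is multiplied by at most $1+O(1/\eta)$. Also $1/\eta=O(1/W+1/\kappa)$, whose sum over the run is bounded. Thus $|G''|=O(W/\kappa^2)$ persists, and $y'$ moves by $O(\kappa^{-1}\log\kappa)$ in total.

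The run has $\log W/\log(1/\gamma_0)+O(1)$ steps, where $W$ is its initial value. It ends with $y'\to\bar y$, $\eta\to\bar\eta$ and $|G''|=O(\kappa^{-2})$.

*The long step.* Now $\eta<1$, so the first term in (2.1) is chosen. It tends to
$$\bar t=\big(1-a(1-\bar\eta)\big)\,t_S(\bar y),$$
where $t_S$ is the exact steepest descent step for $S$. Put $\bar y^+=(I-\bar tS)\bar y$, which is nonzero. The relaxation factor lies in $(1-a,1)$, so
$$(\bar y^+)^TS\bar y^+\le\left(1-\frac{1-a^2}{K}\right)\bar y^TS\bar y.$$
After this step, $W\sim\kappa p_0\bar t(1-\bar\eta)|S\bar y|^2$ and $|G''|=O(1/\kappa)$. So (4.2) holds again. Up to a fixed factor and a power of $\gamma_0$, the next value of $\bar\eta$ is
$$\chi=\bar t\,(1-\bar\eta)\,|S\bar y|^2/|S\bar y^+|^2.$$

*Exceptional starts.* We must show that almost surely no value of $\bar\eta$ is a power of $\gamma_0$. The rational map $(\bar y,\bar\eta)\mapsto(\bar y^+,\chi)$ has a Jacobian that is not identically zero.

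- If $S$ is not scalar, evaluate it at $\bar\eta=1$ and a generic $\bar y$. There $\partial_{\bar y}\chi=0$ and $\partial_{\bar\eta}\chi\ne0$. The rank-one determinant formula gives $\det\partial_{\bar y}\bar y^+=-\det(I-t_SS)\ne0$.
- If $S$ is scalar, then $\bar y^+=a(1-\bar\eta)\bar y$, and $\chi$ is a nonzero multiple of $(1-\bar\eta)^{-1}-a$.

Hence this map pulls null sets back to null sets, and the exceptional initial pairs $(\bar y,\bar\eta)$ form a null set. That set is invariant under scaling of $\bar y$. Initially $(\bar y/|\bar y|,\bar\eta)$ has an absolutely continuous law, so the exceptional starts have probability zero.

The first $m$ long steps and $m+1$ runs take $(m+3)\log\kappa/\log(1/\gamma_0)+O(1)$ iterations. After them, the nonincreasing quantity of Lemma 2.1 is at most
$$\tfrac12\left(1-\frac{1-a^2}{K}\right)^m\|S\|\,|y^0|^2+o(1).$$
For large $\kappa$, that quantity is always at least $\frac12\|S\|\,|y|^2/K$. The theorem follows. ∎

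We turn to the equality constraint $g(x)=0$, with $f$ linear and $x^*,\lambda^*,Q$ as in Section 2. The algorithm of [10, Section 4] minimizes $f-c_*g$ along $d$ subject to $g\le0$, for a penalty weight $c_*>0$. On the surface $g=0$, its two linear systems coincide with those of Steps 1 and 2. Its parameters are unchanged near $x^*$ if $\rho(\lambda^*+c_*)<1-\alpha$.

**Corollary 4.1.** *Suppose that $\rho(\lambda^*+c_*)<1-\alpha$ and $a<1/2$. Let the starts lie on the surface, with $Q$, $y^0$ and $N$ as in Theorem 3.1. Then the formula for $\Gamma_N$ in that theorem holds for the equality constrained algorithm.*

*Proof.* By (2.2) and (2.3), the scaled change of $f-c_*g$ along $d$ tends in $C^1$ to
$$-t\big(1-\rho(\lambda^*+c_*)\big)|G|^2-\frac{c_*}{2\lambda^*}t^2G^TQG,$$
which has negative derivative for $t\ge0$. So the search ends when the ray returns to the surface. The limit is again (1.2) with $\theta=2a$. ∎

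## 5. COMPARISON OF RATES

For spiked matrices and typical starts with $V=1$, the error after $N$ iterations in the range (3.1) is multiplied by $\exp[-(c_\theta+o_P(1))N/\sqrt\kappa\,]$. Table 5.1 gives $c_\theta$, as computed from Theorem 3.1 and Proposition 3.1.

| $\theta$ | 0.5 | 0.75 | 0.9 | 0.99 | $1\le\theta<2$ |
|---|---|---|---|---|---|
| $c_\theta$ | 0.586 | 1 | 1.368 | 1.8 | 0 |

Table 5.1

As $\theta$ increases to $1$, $c_\theta$ tends to $2$. This is the constant of the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. At the exact step it drops to zero.

Polyak's step on a quadratic is $t=y^TQy/(2|Qy|^2)$. The vector $Q^{1/2}y$ then evolves as $G$ does in (1.2) with $\theta=1/2$. A standard Gaussian start in fixed dimension gives $V\asymp\sqrt\kappa$, so $|v|\le C\sqrt\kappa(1+|U|)$ throughout, and $|y|$ is again comparable to $|G'|$. The proof of Theorem 3.1 therefore shows that, on spiked quadratics, Polyak's unmodified method obeys the square root law with constant $2-\sqrt2$.

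We do not claim optimality, since conjugate gradients exploit these spectra even better. The results show that a deterministic method without past gradients can beat the steepest descent it contains by an unbounded factor, and that the step introduced for feasibility is the cause. We have not settled spectra without a gap, several active constraints, or the limit $k\to\infty$ at fixed $\kappa$. The last would require control of the orbits discarded in Lemmas 3.4 and 3.5.
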